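# Avoiding Mayer-Bliss Points in Nonholonomic Optimization by a Rough Linear Perturbation of the Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without regularity, a solution of an equality constrained problem can be a Mayer-Bliss point that has no Lagrange multiplier. In the calculus of variations, such solutions can survive every small smooth perturbation. We show that an arbitrarily small continuous perturbation of the objective removes them. We consider a driftless bracket-generating system of step $r\ge2$ whose trajectories do not blow up, with a cost quadratic in the control. If the linear term of the cost is rough of order $1/(r-1)$, then every $L^2$-local minimizer is regular, for all end points at once. Such linear terms form a dense $G_\delta$ subset of the Hölder space $C^\beta$ for every $\beta<1/(r-1)$. For $r=3$, the threshold $1/2$ is exact. For these objectives, we give a class of trust-region algorithms whose iterates have limit points from every initial guess, all of them regular first-order points. The algorithms call an exact steering routine finitely many times. Strongly accessible systems with drift are covered under a Hölder restoration assumption.

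**Key Words:** Equality constrained problems, regularity assumption, Mayer-Bliss points, abnormal minimizers, generic normality, trust region, global convergence.

**Abbreviated Title:** Avoiding Mayer-Bliss Points.

**AMS subject classification:** 65K05, 49K15, 49M37, 53C17.

## 1 Introduction

The convergence theory of trust-region algorithms for constrained optimization has developed by discarding assumptions. Dennis, El-Alem, and Maciel (1997)[8] reduced the requirements on the steps to little more than two Cauchy decrease conditions. El-Alem (1997)[9] then discarded the linear independence of the constraint gradients. The price is that the iterates may approach a Mayer-Bliss (Fritz John) point, feasible or not, that is not a first-order point. His concluding section singles out the avoidance of these points as an issue to be studied.

Later theories keep this alternative. See, for example, Byrd, Gilbert, and Nocedal (2000)[5] and Berahas, Curtis, O'Neill, and Robinson (2021)[3]. Others remove it under weak constraint qualifications; see Andreani, Martínez, Ramos, and Silva (2016)[2]. In finite dimensions, perturbing the objective does not help. The minimizer of $\frac12|x|^2-b^Tx$ subject to $x_1^3=0$ has no multiplier whenever $b_1\neq0$.

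We return to the setting in which Bliss (1938)[4] studied these points, the problem of Lagrange. Given vector fields $X_0,\dots,X_p$ on $\mathbb R^m$ and a control $u\in U=L^2([0,1];\mathbb R^p)$, let $x_u$ solve

$$\dot x=X_0(x)+\sum_{i=1}^p u_iX_i(x),\qquad x(0)=x_0 .$$

The problem is

$$\text{(EQ)}\equiv\begin{cases}\text{minimize}& f(u)=\displaystyle\int_0^1\Big[\tfrac12|u|^2-b(t)^Tu+V(t,x_u)\Big]dt\\[2mm] \text{subject to}& C(u)=x_u(1)-y=0,\end{cases}$$

where $b\in U$. Our main case is that of a *nonholonomic system of step* $r\ge2$. This means that $X_0=0$ and that the Lie brackets of $X_1,\dots,X_p$ of length at most $r$ span $\mathbb R^m$ at every point.

The lack of regularity is intrinsic here. Montgomery (1994)[17] found a minimizer that has no multiplier. Liu and Sussmann (1995)[14] showed that such minimizers are a stable feature of systems with two controls. Two remedies are known, both for the cost $\frac12\|u\|^2$.

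The first is to move the target. By results of Rifford and Trélat (2005)[20] and Agrachev (2009)[1], the global minimizers are regular for an open dense set of targets. This says nothing about a prescribed target, or about the other local minimizers that an algorithm may find.

The second is to change the dynamics. Chitour, Jean, and Trélat (2006)[7] proved that generic systems with at least three controls have no nontrivial singular minimizers. This does not apply to a given system, or to two controls.

In this paper, we keep the constraints fixed and perturb only $b$. For a nonholonomic system of step $r$, we prove that every local minimizer is regular as soon as $b$ is rough of order $1/(r-1)$, in the sense of Definition 4.2. This condition does not otherwise involve the system, $V$, or the end points. It can be achieved by an arbitrarily small Hölder continuous perturbation, and for $r=3$ the Hölder exponent that we obtain is the best possible. We then show that one additional step enables a composite-step trust-region algorithm to avoid all Mayer-Bliss points that are not regular first-order points.

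The proof compares two facts. At a minimizer, with or without a multiplier, $u-b$ has some fractional smoothness. At a singular control, one component of $u$ in a moving frame is absolutely continuous on some interval. The two facts are incompatible when $b$ is rough in every direction.

Both have antecedents. Lokutsievskiy and Zelikin (2023)[15] proved fractional smoothness of the controls of sub-Riemannian geodesics. The structure of singular controls underlies the universal nonsingular controls of Sontag (1992)[22] and Malliavin's proof of Hörmander's theorem. Gassiat and Suciu (2024)[10] used it to exclude singular controls from a feasibility problem by shifting the control by white noise, which leaves $L^2$. In our setting, the singular controls remain in the feasible set, and the point is to show that they are never optimal.

We use the following notation. Euclidean norms are written $|\cdot|$. The norm of $U$ and operator norms are written $\|\cdot\|$. The derivative of $C$ is $\nabla C(u)^T:U\to\mathbb R^m$, its adjoint is $\nabla C(u)$, and

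$$\sigma(u)=\min_{|\lambda|=1}\|\nabla C(u)\lambda\| .$$

The orthogonal projection onto the null space of $\nabla C(u)^T$ is $P(u)$, and $\chi(u)=\|P(u)\nabla f(u)\|+|C(u)|$. The integer $N$ is always a power of two. The *blocks* of level $N$ are the intervals $[(l-1)/N,l/N]$. The operator $\Pi_N$ replaces a function by its mean on each block, and

$$O_N(h)=\int_0^1|h-\Pi_Nh|\,dt .$$

The letters $K$ and $c$ denote positive constants that may change from line to line and never depend on $N$. Local minimizers are understood in the norm of $U$.

Section 2 presents the algorithms, Section 3 the assumptions, and Section 4 the definitions. The main results are stated in Section 5 and proved in Sections 6-8. Section 9 contains concluding remarks.

## 2 A Class of Trust-Region Algorithms

### 2.1 Computing and Testing a Trial Step

Let $u$ be the current iterate, with $\sigma=\sigma(u)>0$, and let $\delta$ be the trust-region radius. Let $H$ be a self-adjoint operator, and set $q(s)=\langle\nabla f,s\rangle+\frac12\langle s,Hs\rangle$. The trial step is $s=s^n+s^t$, where $\nabla C^Ts^t=0$ and $\|s\|\le\delta$. Write

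$$d=|C|-|C+\nabla C^Ts^n|,\qquad \pi=\|P\nabla q(s^n)\| .$$

For fixed constants $K_0\ge1$ and $\kappa\in(0,\frac14]$, we require

$$\|s^n\|\le\min\Big\{\delta,\frac{K_0|C|}{\sigma}\Big\},\qquad d\ge\kappa\sigma\min\Big\{\delta,\frac{\sigma|C|}{\|\nabla C\|^2}\Big\},\tag{2.1}$$

$$q(s^n)-q(s)\ge\kappa\pi\min\Big\{\delta,\frac{\pi}{1+\|H\|}\Big\}.\tag{2.2}$$

These are the usual consequences of the step conditions in [8] and [9]. The two Cauchy steps, each taken with radius $\delta/2$, satisfy them.

In place of the augmented Lagrangian of [9], we use the merit function $\Phi(u;\rho)=f(u)+\rho|C(u)|$. The actual and predicted reductions are

$$Ared=\Phi(u;\rho)-\Phi(u+s;\rho),\qquad Pred=-q(s)+\rho d .$$

### 2.2 The Escape Step

We use a restoration map $\mathcal R$ that sends every control to a feasible one. Assumption A4 below describes it in terms of an exponent $\gamma\in(0,\frac12]$. We set

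$$\theta=\frac{\gamma}{1-\gamma}\in(0,1].$$

Given powers of two $M$ and $N$, let $a=N^{-\theta}$ and $h=\nabla f(u)$. Choose $i$ to maximize $O_N(h_i)$, let $\zeta=\operatorname{sign}(h_i-\Pi_Nh_i)$, and set

$$v=-\tfrac a2(\zeta-\Pi_N\zeta)\,e_i ,$$

where $e_i$ is the $i$th coordinate vector. Then

$$|v(t)|\le a,\qquad \Pi_Nv=0,\qquad \langle\nabla f(u),v\rangle=-\tfrac a2O_N(h_i)\le-\tfrac{a}{2p}O_N(\nabla f(u)).\tag{2.3}$$

Let $w$ solve the trust-region subproblem

$$\text{minimize }\ |\nabla C(u)^T(v+w)|\qquad\text{subject to }\ \|w\|\le Ma/N.\tag{2.4}$$

The *escape point* is $\mathcal E_{M,N}(u)=\mathcal R(u+v+w)$.

### 2.3 Summary of the Algorithm

The algorithm stores a feasible control $u^\flat$. A similar safeguard was used by Lu and Zhang (2012)[16].

**Algorithm 2.1**

**Step 0.** *(Initialization)* Choose $\alpha,\eta\in(0,1)$ and $0<\delta_{\min}\le\delta_{\max}$. Given any $u_{init}\in U$, set $u=u^\flat=\mathcal R(u_{init})$ and $\rho=1$.

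**Step 1.** *(Test for convergence)* If $\rho\sigma(u)<1$, go to Step 4. If $\chi(u)=0$, terminate. Otherwise, choose $H$ and $\delta\in[\delta_{\min},\delta_{\max}]$.

**Step 2.** *(Compute a trial step)* Find $s$ that satisfies (2.1) and (2.2). If $q(s^n)>\rho d/2$, go to Step 4.

**Step 3.** *(Evaluate the step)* If $Ared<\eta\,Pred$, set $\delta=\alpha\|s\|$ and go to Step 2. Otherwise, replace $u$ by $u+s$ and go to Step 1.

**Step 4.** *(Escape and update the penalty parameter)* Compute $\mathcal E_{M,N}(u)$ for all powers of two $M,N\le\rho$. Among these points and $u^\flat$, take one with the least value of $f$ as the new $u^\flat$. Double $\rho$. If now $\Phi(u;\rho)>f(u^\flat)$, set $u=u^\flat$. Go to Step 1.

## 3 General Assumptions

A *word* is a sequence $\omega=j_1\cdots j_l\,i$ with $l\ge0$, $j_1,\dots,j_l\in\{0,\dots,p\}$, and $i\in\{1,\dots,p\}$. We define $X_{j\omega}=[X_j,X_\omega]$, and we set $u_0\equiv1$.

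**A1)** The fields $X_j$ and the function $V$ are smooth, and $V$ is bounded below.

**A2)** The solutions of $\dot x=\sum_{j=0}^p a_j(t)X_j(x)$ exist and remain in a bounded set when $x(0)$ and $\sum_j\int|a_j|\,dt$ are bounded. Linear growth of the fields is sufficient.

**A3)** The vectors $X_\omega(x)$ span $\mathbb R^m$ at every $x$.

**A4)** There are $\gamma\in(0,\frac12]$ and a map $\mathcal R$ from $U$ to the feasible set such that, on each bounded subset of $U$,

$$\|\mathcal R(u)-u\|^2\le K|C(u)|^\gamma,\qquad f(\mathcal R(u))\le f(u)+K|C(u)|^\gamma .$$

**A5)** The operators $H$ used by the algorithm are uniformly bounded.

For a nonholonomic system of step $r$, A3 holds by definition, and Lemma 6.1 shows that A4 holds with $\gamma=1/r$. For a system with drift, A4 is a real restriction. It holds, for example, if the distance to the feasible set is at most $K|C(u)|^\gamma$ on bounded sets.

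We recall some standard consequences of A1 and A2, which follow from Gronwall's inequality and the Arzelà-Ascoli theorem; see Rifford (2014)[19]. Let $g(u)=\int_0^1V(t,x_u)\,dt$, so that

$$\nabla f(u)=u-b+\nabla g(u).$$

The maps $C$ and $g$ are smooth, and their first two derivatives are bounded on bounded sets. If $u_k\rightharpoonup u$ weakly, then $C$, $g$, $\nabla C$, and $\nabla g$ at $u_k$ converge in norm to their values at $u$. In particular, $\sigma(u_k)\to\sigma(u)$. The function $f$ is bounded below and has bounded level sets. Finally,

$$(\nabla C(u)\lambda)_i(t)=\psi(t)^TX_i(x_u(t)),\qquad \dot\psi=-\sum_{j=0}^pu_jDX_j(x_u)^T\psi,\quad\psi(1)=\lambda.\tag{3.1}$$

The same formula gives $\nabla g(u)$ if we add $-\nabla_xV$ to $\dot\psi$ and take $\psi(1)=0$. Thus $\nabla g(u)$ is an absolutely continuous function of $t$, and

$$O_N(\nabla g(u))\le K/N.\tag{3.2}$$

## 4 Stationary Points and Rough Functions

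**Definition 4.1** A control $u$ is *regular* if $\sigma(u)>0$, and *singular* otherwise. A feasible control is a *Mayer-Bliss point* if $\lambda_0\nabla f(u)+\nabla C(u)\lambda=0$ for some $(\lambda_0,\lambda)\neq0$. It is a *first-order point* if we can take $\lambda_0=1$. An infeasible control with $\nabla C(u)C(u)=0$ is an *infeasible Mayer-Bliss point*.

Every Mayer-Bliss point that is not a first-order point is singular. A regular local minimizer is a first-order point with a unique multiplier.

The next definition measures how far $b$ is from lying in a hyperplane on each block. For an interval $I\subset[0,1]$, let

$$W_N(b;I)=\sum_{J\subset I}\ \min_{|e|=1}\int_J|e^T(b-\Pi_Nb)|\,dt,$$

where the sum is over the blocks of level $N$.

**Definition 4.2** The function $b\in U$ is *rough of order* $\theta$ if $\limsup_{N\to\infty}N^\theta W_N(b;I)=\infty$ for every interval $I$ of positive length.

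## 5 Main Results

**Theorem 5.1** *Assume A1-A4, and let $b$ be rough of order $\theta=\gamma/(1-\gamma)$. Then every local minimizer of problem (EQ) is a regular first-order point.*

For nonholonomic systems, no qualification of the constraints remains.

**Corollary 5.2** *Assume A1 and A2 for a nonholonomic system of step $r$, and let $b$ be rough of order $1/(r-1)$. Then, for all $x_0$ and $y$, every local minimizer is a regular first-order point. For fixed $x_0$, the multipliers of the global minimizers are bounded when $y$ is bounded, and the optimal value is a locally Lipschitz function of $y$.*

The next theorem is the global convergence result.

**Theorem 5.3** *Assume A1-A5, and let $b$ be rough of order $\theta=\gamma/(1-\gamma)$. From any initial guess, Algorithm 2.1 executes Step 4 finitely many times. Either it terminates at a regular first-order point, or the iterates $u_k$ that follow the last execution of Step 4 satisfy*

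$$\inf_k\sigma(u_k)>0,\qquad\sum_k\chi(u_k)^2<\infty .$$

*In the second case, the least-squares multipliers are bounded, $\{u_k\}$ is relatively compact in $U$, and all its limit points are regular first-order points.*

To show that roughness is typical, we let $S(t)=(\sin2\pi t,\dots,\sin 2\pi pt)^T$. For $0<\beta<1$, fix a power of two $\Lambda$ with $\Lambda^{1-\beta}\ge1+8\pi p^2$. The Weierstrass function

$$Z(t)=\sum_{k\ge0}\Lambda^{-\beta k}S(\Lambda^kt)$$

belongs to $C^\beta$.

**Theorem 5.4** *Let $0<\beta<\theta\le1$ and $b_0\in U$.*

*(a) For almost every $p\times p$ matrix $G$, the function $b_0+GZ$ is rough of order $\theta$.*

*(b) If $B$ is a $p$-dimensional fractional Brownian motion with Hurst index $\beta$, and $\varepsilon\neq0$, then $b_0+\varepsilon B$ is almost surely rough of order $\theta$.*

*(c) The functions that are rough of order $\theta$ form a dense $G_\delta$ subset of each of the spaces $C^\beta$, $C^0$, and $L^2$.*

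Thus $p^2$ random numbers, as small as we please, remove all singular minimizers. By (c), a generic continuous $b$ does so simultaneously for all nonholonomic systems, of every step, that satisfy A1 and A2.

For $r=3$, these results apply to every $\beta<\frac12$. The last theorem shows that they fail for $\beta\ge\frac12$. It concerns the Martinet system, which underlies Montgomery's example and has step 3.

**Theorem 5.5** *Let $X_0=0$, $X_1=\partial_1+x_2^2\partial_3$, $X_2=\partial_2$, $V=0$, $x_0=0$, and $y=(1,0,0)$. Suppose that $|b(t)-b(t')|\le\varepsilon|t-t'|^{1/2}$ with $\varepsilon<\frac1{10}$, and that $b_2$ is not constant. Then problem (EQ) has a unique global minimizer, and it is not a first-order point. This happens on a nonempty open subset of $C^\beta$ for each $\beta\in[\frac12,1]$.*

## 6 Intermediate Results

The first lemma constructs the restoration map. We use the following form of the Chow-Rashevskii theorem; see Nagel, Stein, and Wainger (1985)[18]. For a nonholonomic system of step $r$, any two points $x,x'$ of a bounded set are joined by a control whose $L^1$ norm is at most $K|x-x'|^{1/r}$. We call a procedure that returns such a control a *steering routine*. For numerical steering methods, see Chitour, Jean, and Long (2013)[6].

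**Lemma 6.1** *Assume A1 and A2 for a nonholonomic system of step $r$. Then A4 holds with $\gamma=1/r$, uniformly for $y$ in bounded sets.*

**Proof:** Let $\|u\|\le R$. If $C(u)=0$, take $\mathcal R(u)=u$. Otherwise, let $\ell=\min\{1,|C(u)|^{1/r}\}$, and divide $[0,1]$ into $\lceil1/\ell\rceil$ equal intervals. Their length lies between $\ell/2$ and $\ell$. One of them, $J=[t_0,t_1]$, satisfies

$$\int_J(|u|^2+|b|^2)\,dt\le(R^2+\|b\|^2)\,\ell .$$

Let $\hat x$ be the trajectory with control $u$ and final condition $\hat x(1)=y$. By Gronwall's inequality, $|\hat x-x_u|\le K|C(u)|$ on $[0,1]$. Hence $x_u(t_1)$ can be steered to $\hat x(t_1)$ by a control of $L^1$ norm at most $K\ell$.

Define $\mathcal R(u)=u$ outside $J$. On the first half of $J$, run $u|_J$ at double speed. On the second half, run the steering control at constant speed, which is at most $K$. Since there is no drift, the new trajectory equals $x_u$ before $t_0$ and $\hat x$ after $t_1$. So $\mathcal R(u)$ is feasible.

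We have $\int_J|\mathcal R(u)|^2dt\le K\ell$. Therefore $\|\mathcal R(u)-u\|^2\le K\ell$, and the first two terms of $f$ change by at most $K\ell$. The third term changes by at most $K\ell+K|C(u)|\le K\ell$. □

The following classical lemma says that a singular control lies in a moving hyperplane on some interval.

**Lemma 6.2** *Assume A1-A3, and let $u$ be singular. There are an interval $I$ and absolutely continuous functions $n:I\to\mathbb R^p$ and $n_0:I\to\mathbb R$ such that, almost everywhere on $I$,*

$$n^Tu+n_0=0,\qquad|n|\ge c,\qquad|\dot n|+|\dot n_0|\le K(1+|u|).$$

**Proof:** Take $\lambda\ne0$ with $\nabla C(u)\lambda=0$, and let $\psi$ be as in (3.1). The functions $\varphi_\omega=\psi^TX_\omega(x_u)$ satisfy

$$\dot\varphi_\omega=\varphi_{0\omega}+\sum_{j=1}^pu_j\varphi_{j\omega}.\tag{6.1}$$

By (3.1), $\varphi_1,\dots,\varphi_p$ vanish identically.

Suppose that $\varphi_\omega\equiv0$ always implies $\varphi_{j\omega}\equiv0$ for $j=1,\dots,p$. By (6.1), it then also implies $\varphi_{0\omega}\equiv0$. By induction, all the $\varphi_\omega$ vanish. This contradicts A3, because $\psi\neq0$.

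Hence there is a word with $\varphi_\omega\equiv0$ for which $n=(\varphi_{1\omega},\dots,\varphi_{p\omega})$ does not vanish identically. Take $n_0=\varphi_{0\omega}$ and an interval on which $|n|\ge c$. The identity and the bound on the derivatives follow from (6.1). □

The next lemma shows that a singular control cannot cancel the roughness of $b$.

**Lemma 6.3** *Assume A1-A3, and let $b$ be rough of order $\theta\le1$. If $u$ is singular, then*

$$\limsup_{N\to\infty}N^\theta O_N(\nabla f(u))=\infty .$$

**Proof:** Let $I$, $n$, and $n_0$ be as in Lemma 6.2. Let $J\subset I$ be a block with left end point $t_J$. Almost everywhere on $J$,

$$|n(t_J)^Tu(t)+n_0(t_J)|\le K(1+|u(t)|)\int_J(1+|u|)\,dt' .$$

Set $e=n(t_J)/|n(t_J)|$. The $L^1$ distance of a function from its mean is at most twice its distance from any constant. Therefore

$$\int_J|e^T(u-\Pi_Nu)|\,dt\le K\Big(\int_J(1+|u|)\,dt\Big)^2\le\frac KN\int_J(1+|u|)^2dt .$$

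Now $b=u+\nabla g(u)-\nabla f(u)$. Summing over the blocks and using (3.2), we obtain

$$W_N(b;I)\le O_N(\nabla f(u))+K/N .$$

Multiply by $N^\theta$ and apply Definition 4.2. □

The following lemma shows that the constraints see the step $v$ only through its primitive. The change of variables is that of Goh (1966)[11]. It is here that we need $v$ to have a single nonzero component.

**Lemma 6.4** *Assume A1 and A2. Let $\|u\|\le R$ and $\|w\|\le1$. Let $v=\nu e_i$, where $|\nu(t)|\le a\le1$ and $\Pi_N\nu=0$. Then, with $K$ depending on $R$,*

$$|\nabla C(u)^Tv|\le Ka/N,\tag{6.2}$$

$$|C(u+v+w)-C(u)-\nabla C(u)^T(v+w)|\le K(a/N+\|w\|)^2.\tag{6.3}$$

**Proof:** Let $\xi(t)=\int_0^t\nu\,dt'$ and $\mu=a/N$. Then $|\xi|\le\mu$ and $\xi(0)=\xi(1)=0$. Denote the flow of $X_i$ by $e^{\xi X_i}$, and define the smooth functions

$$Y_j(\xi,z)=\big(De^{\xi X_i}(z)\big)^{-1}X_j\big(e^{\xi X_i}(z)\big).$$

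For $\tau\in[0,1]$, write the trajectory of $u+\tau(v+w)$ as $e^{\tau\xi(t)X_i}(z^\tau(t))$. By A2, the curves $z^\tau$ remain in a bounded set. They satisfy $z^\tau(0)=x_0$ and, with $w_0=0$,

$$\dot z=F(\tau,t,z):=\sum_{j=0}^p(u_j+\tau w_j)\,Y_j(\tau\xi(t),z).$$

The function $\nu$ does not appear in this equation. Let $k(t)=1+|u(t)|+|w(t)|$. Along the curves,

$$|F_z|+|F_{zz}|\le Kk,\qquad |F_\tau|+|F_{z\tau}|\le K(|w|+\mu k),\qquad|F_{\tau\tau}|\le K(\mu|w|+\mu^2k).$$

Differentiating the equation with respect to $\tau$ and applying Gronwall's inequality, we obtain

$$|\partial_\tau z^\tau|\le K(\mu+\|w\|),\qquad|\partial^2_\tau z^\tau|\le K(\mu+\|w\|)^2 .$$

Since $\xi(1)=0$, we have $z^\tau(1)-y=C(u+\tau(v+w))$. The first bound with $w=0$ gives (6.2). The second bound and Taylor's formula give (6.3). □

The last lemma of this section is the main estimate. It shows that the escape step succeeds near every feasible singular control, even in the weak topology.

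**Lemma 6.5** *Assume A1-A4, and let $b$ be rough of order $\theta=\gamma/(1-\gamma)$. Let $u_k\rightharpoonup u_\star$, where $u_\star$ is feasible and singular. There are $M$ and $K_M$ such that, for infinitely many $N$, the following inequalities hold for all sufficiently large $k$:*

$$f(\mathcal E_{M,N}(u_k))\le f(u_k)-N^{-2\theta},\qquad\|\mathcal E_{M,N}(u_k)-u_k\|\le K_MN^{-\theta}.$$

**Proof:** The sequence $\{u_k\}$ is bounded, and $C(u_k)\to0$. The operators $A_k=\nabla C(u_k)^T$ converge in norm to $A=\nabla C(u_\star)^T$. Since $A$ has finite rank, its pseudo-inverse $A^+$ is bounded. Fix a power of two $M\ge K\|A^+\|$, where $K$ is the constant of (6.2) at $u_\star$.

Let $N\ge M$ and $a=N^{-\theta}$. The choice of $\theta$ gives

$$1/N\le a,\qquad (a/N)^{2\gamma}=a^2.\tag{6.4}$$

Let $v_k$ and $w_k$ be the steps of Section 2.2 at $u_k$. Below, $K_M$ denotes constants independent of $N$ and $k$, and $o(1)$ refers to $k\to\infty$ with $N$ fixed.

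By (6.2) at $u_\star$, the vector $\bar w_k=-A^+Av_k$ satisfies $\|\bar w_k\|\le Ma/N$. So it is admissible in (2.4). Since $A(v_k+\bar w_k)=0$, we have

$$|A_k(v_k+w_k)|\le|(A_k-A)(v_k+\bar w_k)|=o(1).$$

Hence, by (6.3),

$$|C(u_k+v_k+w_k)|\le K_M(a/N)^2+o(1).$$

By A4 and (6.4), restoration increases $f$ by at most $K_Ma^2+o(1)$, and it moves the control by at most $K_Ma+o(1)$. Since $\|v_k\|\le a$ and $\|w_k\|\le Ma^2$, this proves the second inequality.

By Taylor's formula and (2.3),

$$f(u_k+v_k+w_k)\le f(u_k)-\frac a{2p}O_N(\nabla f(u_k))+K_Ma^2 .$$

We have $\nabla f(u_k)\rightharpoonup\nabla f(u_\star)$. The function $O_N$ is convex and continuous, so it is weakly lower semicontinuous. Adding the cost of restoration, we obtain

$$f(\mathcal E_{M,N}(u_k))\le f(u_k)-a^2\Big[\frac{N^\theta O_N(\nabla f(u_\star))}{2p}-K_M\Big]+o(1).$$

By Lemma 6.3, the bracket exceeds 2 for infinitely many $N$. This proves the first inequality. □

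## 7 Rough Functions and the Threshold

We first prove that roughness is typical. The use of Weierstrass functions as a finite-dimensional family of perturbations goes back to Hunt (1994)[13].

**Proof of Theorem 5.4:** For a block $J$ of level $N$, define the matrix

$$T_J(b)=N\int_Jb(t)S(Nt)^Tdt .$$

The function $S(Nt)$ has mean zero on $J$, and $|S|\le\sqrt p$. Writing $\sigma_{\min}$ for the smallest singular value, we deduce

$$W_N(b;I)\ge\frac1{N\sqrt p}\sum_{J\subset I}\sigma_{\min}(T_J(b)).\tag{7.1}$$

For (a), let $N=\Lambda^k$. The $k$th term of $Z$ contributes $\frac12N^{-\beta}$ times the identity to $T_J(Z)$. The later terms contribute zero by orthogonality, because $\Lambda>p$. The sum of the earlier terms has Lipschitz constant at most $2\pi p^{3/2}N^{1-\beta}/(\Lambda^{1-\beta}-1)$, so its contribution has norm at most $\frac14N^{-\beta}$. Hence $T_J(Z)=N^{-\beta}Q_J$, where $\sigma_{\min}(Q_J)\ge\frac14$. We may take $G$ to have independent standard normal entries, and then $T_J(GZ)=N^{-\beta}GQ_J$.

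For (b), self-similarity and the stationarity of increments show that $T_J(\varepsilon B)$ has the law of $N^{-\beta}GQ$ for a fixed matrix $Q$. This matrix is invertible, because the law of $B$ has full support among the continuous paths that start at zero.

In both cases, for the perturbed function $b$ and for infinitely many levels $N$, we can write

$$T_J(b)=N^{-\beta}(A_J+G_J)Q_J .$$

Here $A_J$ and $Q_J$ are deterministic, $\sigma_{\min}(Q_J)\ge c$, and $G_J$ has independent standard normal entries.

We use the following bound; compare Sankar, Spielman, and Teng (2006)[21]:

$$\operatorname{Prob}\{\sigma_{\min}(A_J+G_J)\le\tau\}\le p^{3/2}\tau .$$

Indeed, on this event some column is within $\sqrt p\,\tau$ of the span of the others. Conditionally on the other columns, this has probability at most $\sqrt p\,\tau$.

Fix an interval $I$ with dyadic end points. By Markov's inequality, with probability at least $1-2p^{3/2}\tau$, at least half of the blocks in $I$ satisfy $\sigma_{\min}(A_J+G_J)>\tau$. By Fatou's lemma, this happens for infinitely many $N$ with at least the same probability. On that event, (7.1) gives $\limsup N^\beta W_N(b;I)>0$. Let $\tau\to0$, and intersect over the countably many intervals $I$. Since $\beta<\theta$, this proves (a) and (b).

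For (c), note that $W_N(\cdot\,;I)$ is continuous on $L^1$. The rough functions are the intersection, over dyadic intervals $I$ and integers $k$, of the open sets

$$\{b:\ N^\theta W_N(b;I)>k\ \text{ for some }N\ge k\}.$$

They are dense by (a), because $Z$ belongs to each of the three spaces and $G$ can be arbitrarily small. □

Next, we prove that the exponent is exact for $r=3$.

**Proof of Theorem 5.5:** Let $\bar b_1$ be the mean of $b_1$, and set $u_\star=(1+b_1-\bar b_1,\,0)$. This control is feasible, and $u_{\star1}\ge\frac12$. Its trajectory has $x_2\equiv0$, so the range of $\nabla C(u_\star)$ consists of the constant functions. Since $\nabla f(u_\star)=(1-\bar b_1,\,-b_2)$, it is not a first-order point.

Let $u\ne u_\star$ be feasible. Write $D=\|u-u_\star\|$, and let $z$ be the second coordinate of $x_u$. Feasibility gives

$$z(0)=z(1)=0,\qquad\int_0^1(u_1-u_{\star1})\,dt=0,\qquad\int_0^1z^2u_1\,dt=0 .$$

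Consequently,

$$f(u)-f(u_\star)=\tfrac12D^2-\int_0^1b_2\dot z\,dt .$$

Pointwise, $\frac14-u_1\le(u_{\star1}-u_1)-\frac14\le(u_{\star1}-u_1)^2$. Also, $\max z^2\le\|z\|\,\|\dot z\|\le\|z\|D$. Therefore

$$\tfrac14\|z\|^2=\int_0^1z^2\big(\tfrac14-u_1\big)dt\le D^2\max z^2\le\|z\|D^3,$$

and so $\|z\|\le4D^3$.

Extend $b_2$ by $b_2(1)$ for $t>1$, and let $\tilde b(t)$ be its mean over $[t,t+D^2]$. Then $|b_2-\tilde b|\le\varepsilon D$ and $|\tilde b'|\le\varepsilon/D$. Integrating by parts, we obtain

$$\Big|\int_0^1b_2\dot z\,dt\Big|\le\varepsilon D\|\dot z\|+\frac\varepsilon D\|z\|\le5\varepsilon D^2<\tfrac12D^2 .$$

Hence $f(u)>f(u_\star)$. The conditions on $b$ are open in $C^\beta$ for $\beta\ge\frac12$, which completes the proof. □

## 8 Normality and Global Convergence

**Proof of Theorem 5.1:** Suppose that $u_\star$ is a singular local minimizer. Apply Lemma 6.5 to the constant sequence $u_k=u_\star$. The points $\mathcal E_{M,N}(u_\star)$ are feasible, have smaller objective values, and tend to $u_\star$ along a sequence of values of $N$. This is a contradiction. So every local minimizer is regular, and the Lagrange multiplier rule applies. □

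**Proof of Corollary 5.2:** The first statement follows from Lemma 6.1 and Theorem 5.1, since $\gamma=1/r$ gives $\theta=1/(r-1)$.

Let $\mathcal V(y)$ be the optimal value. By Lemma 6.1 applied to $u=0$, it is bounded above on bounded sets. Global minimizers exist by weak lower semicontinuity, and they are bounded when $y$ is bounded. Applying Lemma 6.1 to a minimizer shows that $\mathcal V$ is upper semicontinuous.

Suppose that $u_k$ is a global minimizer for the target $y_k$, where $y_k\to y$ and $\sigma(u_k)\to0$. A subsequence converges weakly to a singular control $u_\star$ that reaches $y$. Along it, $f(u_\star)\le\liminf\mathcal V(y_k)\le\mathcal V(y)$. So $u_\star$ is a singular minimizer, which is impossible.

Hence $\sigma\ge c$ at all the global minimizers for targets in a bounded set, and their multipliers satisfy $|\lambda|\le\|\nabla f\|/c$. The second derivative of $C$ is bounded on bounded sets. So, by the theorem of Graves (1950)[12], each $y'$ within a fixed distance of $y$ is reached by a control within $K|y'-y|$ of a minimizer for $y$. This gives $\mathcal V(y')\le\mathcal V(y)+K|y'-y|$, and we may exchange $y$ and $y'$. □

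**Proof of Theorem 5.3:** Whenever Step 3 is reached, the test in Step 2 gives

$$Pred\ge q(s^n)-q(s)+\tfrac12\rho d\ge0.\tag{8.1}$$

So accepted steps do not increase $\Phi$. The value $f(u^\flat)$ never increases, and Step 4 ends with $\Phi(u;\rho)\le f(u^\flat)$. Hence, at every entry to a step,

$$f(u)+\rho|C(u)|\le f(u^\flat)\le f(\mathcal R(u_{init})).\tag{8.2}$$

It follows that the iterates are bounded and that $|C(u)|\le K/\rho$.

*Step 4 is executed finitely many times.* Suppose not, and let $u_j$ be the iterate at the $j$th entry to it. Then $\rho\to\infty$, and so $C(u_j)\to0$.

If $\sigma(u)\ge\sigma_0>0$, then (2.1) gives

$$d\ge c\min\{\delta,|C|\}\ge c\|s^n\|,\tag{8.3}$$

with constants that depend on $\sigma_0$. Hence $q(s^n)\le K\|s^n\|\le Kd$. For large $\rho$, neither Step 1 nor Step 2 sends such a point to Step 4. Therefore $\sigma(u_j)\to0$.

A subsequence of $\{u_j\}$ thus converges weakly to a feasible singular control. By Lemma 6.5 and (8.2), there is one fixed pair $M,N$ such that

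$$f(\mathcal E_{M,N}(u_j))\le f(u_j)-N^{-2\theta}\le f(u^\flat)-N^{-2\theta}$$

for infinitely many $j$. This pair is tried as soon as $\rho\ge\max\{M,N\}$. So $f(u^\flat)$ decreases by $N^{-2\theta}$ infinitely often, which is impossible because $f$ is bounded below.

*The remaining iterations.* After the last execution of Step 4, the penalty parameter has a constant value $\bar\rho$, and $\sigma(u_k)\ge1/\bar\rho$. If the algorithm terminates, it does so at a regular point with $\chi=0$, which is a first-order point.

Otherwise, (2.1) gives $\|s^n\|\le K|C|$, and hence $\chi\le\pi+K|C|$. Thus $\pi$ or $|C|$ is at least $c\chi$. Since $\chi$ is bounded, (2.2), (8.1), and (8.3) give

$$Pred\ge c\chi\min\{\delta,\chi\}.$$

By Taylor's formula, $|Ared-Pred|\le K\|s\|^2$. A rejected step therefore satisfies $K\|s\|^2\ge c\chi\min\{\|s\|,\chi\}$ with $s\neq0$, so that $\|s\|\ge c\chi$. It follows that a step is accepted after finitely many trials, with a radius $\delta\ge c\chi$. That step reduces $\Phi$ by at least $c\chi^2$. Since $\Phi$ is bounded below, $\sum_k\chi(u_k)^2<\infty$.

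The least-squares multipliers $\lambda_k$ satisfy $|\lambda_k|\le\bar\rho\|\nabla f(u_k)\|$, and

$$u_k=b-\nabla g(u_k)-\nabla C(u_k)\lambda_k+P(u_k)\nabla f(u_k).$$

Every subsequence has a further subsequence along which $u_k$ converges weakly and $\lambda_k$ converges. Along it, the right-hand side converges in norm. So $u_k$ converges in norm, and its limit is a first-order point with $\sigma\ge1/\bar\rho$. □

## 9 Summary and Concluding Remarks

For nonholonomic problems of the form (EQ), we have shown that a generic Hölder continuous linear term in the objective removes every singular local minimizer, for all end points at once. The constraints are not changed. For such objectives, regularity along the iterates and the boundedness of the multipliers and of the penalty parameter are conclusions of the convergence theory. After finitely many escape steps, Algorithm 2.1 is an ordinary composite-step method.

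If a given problem has linear term $b_0$, we can apply the algorithm with $b=b_0+GZ$ for a small random matrix $G$. Every limit point is then exactly feasible for the given problem, and its first-order residual for that problem is at most $\|GZ\|$. Theorem 5.5 shows that the solution of the unperturbed problem, or of a smoothly perturbed one, need not be a first-order point.

The results have the following limits. They rely on the infinite dimension of the control space, and we have not analyzed discretizations. The restoration map is assumed to be exact. We have no bound on the number of escape steps, and the bounds on the multipliers depend on $b$. Finally, the exponent $1/(r-1)$ is shown to be optimal only for $r=3$. Its best value for larger $r$ remains open.
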